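# DriftCast: Near-Optimal Linear-Time Forecasting of Drifting Coupled Block Tensors from One Old Snapshot

Claude

*Autonomous unpublished manuscript*

***Abstract*—When users drift between interests and we see only a sparse stream of their interactions, how well can we forecast what they do next? Does the best forecast cost more than linear time? We study coupled tensors in which each entity has a hidden type that follows a stationary, irreducible, finite Markov chain. Event rates are positive functions of the types, and all parameters are known. Every tensor is recorded from time 0, when the types are observed once, with independent errors of probability at most η. In the limit of many entities, we prove that belief propagation is (a) *near-optimal*: after d rounds, its event rates at time T are within mean square O(T/d + η) of the Bayes forecast, and for η = 0 it approaches the full posterior of each entity's past and future; (b) *general*: this holds for any number of types and tensors, any tensor orders and any signal strength; (c) *scalable*: each round takes linear time. The proof rests on a conservation law that comes from time-translation symmetry. It also determines the best long-run forecasting loss when no types are ever observed.**

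## I. INTRODUCTION

Suppose that we knew the interests of Twitter's users years ago, and have since watched only their hashtags and retweets. Everyone has changed interests many times. Can a fast algorithm predict next week's activity as well as one with unlimited computing power?

Araujo, Ribeiro and Faloutsos [1] showed with TensorCast that coupling a user–topic tensor to a user–user tensor improves forecasts in practice, at nearly linear cost. Their work leaves open how much accuracy such a budget gives up.

Static models suggest that it gives up a lot. Block models with many communities, and tensors with three hidden modes, have regimes in which the data determine the hidden structure but no efficient method is known to find it [2], [3]. Even with side information, belief propagation (BP) has been proved optimal only for particular models or parameter ranges (Section III).

*Informal Problem.* ***Optimal Forecasting with Context***
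**Given** sparse coupled event streams among drifting entities, and one old snapshot of their types.
**Find**, in linear time, a forecast nearly as good as the best possible.

We solve this problem for block models with known parameters and stationary Markov drift, recorded from the time of the snapshot onwards. The number of entities tends to infinity with everything else fixed. Our contributions are:

1) **Optimality**: with snapshot error η, d rounds of BP estimate the current event rates within mean square $C(T/d+\eta)$ of the Bayes forecast. The constant does not depend on the snapshot's age T, and there is no condition on signal strength (Theorem 1).
2) **Full posterior**: with an exact snapshot, BP approaches the posterior of whole trajectories, and so is asymptotically optimal at every forecasting horizon (Theorem 2).
3) **Conservation law**: the forecasting loss at the end of the record balances the information that the record carries about its beginning (Lemma 3).
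4) **Role of the snapshot**: when all tensors are recorded up to time T, the snapshot lowers the optimal loss by only $O(1/T)$ (Theorem 3). Yet without it, all local algorithms can be far from optimal (Theorem 4).

In our model the rows of the factor matrices drift, whereas TensorCast fixes them and varies a shared time factor. We make no claim about TensorCast's own algorithm.

## II. BACKGROUND

**Notation.** Distributions are row vectors, functions are column vectors, and $p(f)$ is the mean of $f$ under $p$. A function used as a matrix is diagonal. We write $W[p_1,\dots,p_k]$ for the multilinear extension of a function $W$ of $k$ types. The expression $W[q,p_{-j}]$ has $q$ in position $j$.

Constants $C$ depend only on the proportions, generators and kernels below. Constants $C_T$ may also depend on $T$.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $x_i(u)$ | type of entity $i$ at time $u$ |
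| $G_v,\ \pi_v,\ \gamma_v$ | generator, stationary law and proportion of mode $v$ |
| $W_e,\ [0,T_e]$ | kernel and recording window of tensor $e$ |
| $\xi_i,\ \eta$ | snapshot and its error probability |
| $T,\ S,\ d$ | present time, forecasting horizon, number of rounds |

### A. Drifting Coupled Tensors

There are finitely many *modes*, such as users and hashtags. Mode $v$ has $n_v$ entities, with $n_v/n\to\gamma_v>0$. Their trajectories $x_i(u)$, $u\ge0$, are independent stationary Markov chains on a finite set, with irreducible generator $G_v$ and stationary law $\pi_v$. A common special case is *resampling drift*, in which an entity redraws its type from $\pi_v$ at a constant rate.

There are finitely many *tensors*. Tensor $e$ has a list of modes $(v_1,\dots,v_k)$, with repetitions allowed, and a strictly positive kernel $W_e$ on $k$-tuples of types. Its set $\mathcal C_e$ of *cells* consists of the tuples of distinct entities from these modes. Given the trajectories, the cells emit independent Poisson streams of *events*. Cell $c$ has rate

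$$\frac{n}{|\mathcal C_e|}\,W_e(x_c(u)).$$

Each entity therefore takes part in $O(1)$ events per unit time.

Tensor $e$ is recorded during $[0,T_e]$, where $T_e\le T$. The tensor of interest $X$ has $T_X=T$, while context may stop at any time. We also see a *snapshot*: labels $\xi_i$ drawn independently from the $x_i(0)$ through a known channel for each mode, with $\Pr(\xi_i\ne x_i(0))\le\eta$.

For example, the kernels $W_X(x,y)=\sum_f a_f(x)b_f(y)$ and $W_Y(x,x')=\sum_f a_f(x)a_f(x')$ give the non-negative coupling of [1].

### B. Forecasting Loss

We score a forecast $b$ of a rate $a$ by the Poisson log-loss $D(a,b)=a\log(a/b)-a+b$. On compact subintervals of $(0,\infty)$ it is comparable to $(a-b)^2$. Put $\varphi(z)=z\log z$. If $B=\mathbb E[A\mid\mathcal F]$ and $B'$ is $\mathcal F$-measurable, then

$$\mathbb ED(A,B)=\mathbb E\varphi(A)-\mathbb E\varphi(B),\qquad \mathbb ED(A,B')=\mathbb ED(A,B)+\mathbb ED(B,B').\tag{1}$$

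### C. Poisson Building Blocks

For a finite measure $m$, let $M=\sum_{N\ge0}m^{\otimes N}/N!$, viewed as a measure on finite configurations $\omega$. A Poisson process of intensity $g\,dm$ has density $e^{-\int g\,dm}\prod_{a\in\omega}g(a)$ with respect to $M$. Mecke's formula [4] states that, for integrable $f$,

$$\int\sum_{a\in\omega}f(a,\omega\setminus a)\,dM(\omega)=\iint f(a,\omega)\,dm(a)\,dM(\omega).\tag{2}$$

We also use the likelihood formula for point processes [5]. Suppose that two laws of a multivariate point process on $[0,T]$ have predictable intensities $g_c$ and $g'_c$, bounded above and away from zero. Their Kullback–Leibler divergence is $\mathbb E\sum_c\int_0^TD(g_c,g'_c)\,du$, with the expectation under the first law.

## III. RELATED WORK

### A. Forecasting and Side Information

Factorization-based forecasters [1], [6] are supported mainly by experiments. For static tensors, Yu and Xi [7] show that weak side information can reduce the sample cost of efficient completion to nearly linear. Tabanelli et al. [8] find thresholds for message passing in a Gaussian tensor coupled to a matrix.

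Ghasemian et al. [9] apply BP to a discrete-time dynamic block model and derive its detectability threshold by the non-rigorous cavity method. Our algorithm is a continuous-time, multi-tensor version of theirs. The new part is the guarantee.

### B. Optimality of Belief Propagation

The standard approach traps the posterior between two estimates on a tree, one with an unobserved boundary and one with a revealed boundary [10], [11]. We use this reduction. The difficulty is to show that the two estimates meet.

Yu and Polyanskiy [12] proved that they do for two symmetric communities with side information. Gu and Polyanskiy [13] proved it for more communities in certain regimes, and showed that it fails in others. Theorem 2 says that with drift and an exact initial snapshot it never fails.

### C. Spatial Coupling

The closest phenomenon is threshold saturation. Codes or sensing matrices that are *designed* as a chain with a seeded end can be decoded up to the optimal threshold [14], [15]. We borrow the intuition that a seed launches a decoding wave, with time in the role of the chain.

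Our conservation law is related to the spatial integration of scalar recursions in [16], and to information balances for filters [17]. It applies to recursions on distributions of posteriors, and it needs no long-chain limit. To our knowledge, neither this law nor the resulting optimality theorems were known.

TABLE II. SCOPE OF THE CLOSEST RESULTS

| Property | [1] | [9] | [12] | [13] | DriftCast |
|---|---|---|---|---|---|
| Time-evolving data | ✓ | ✓ | | | ✓ |
| Coupled tensors | ✓ | | | | ✓ |
| More than two groups | ✓ | ✓ | | ✓ | ✓ |
| Optimality proved | | | ✓ | ✓ | with snapshot |
| Proof covers all signal strengths | | | ✓ | | with snapshot |

## IV. PROPOSED: DRIFTCAST

Fix a cell $c$ of $X$. By symmetry, its choice does not matter. Our benchmark is the Bayes forecast

$$\theta^*_S=\mathbb E\big[W_X(x_c(T+S))\ \big|\ \text{all recorded events and all exact initial types}\big].$$

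No forecaster that uses the events and the snapshot has smaller expected squared error or log-loss.

**Problem 1.** ***Matching the Bayes Forecast***
***Given*** *the events, the snapshot and the model parameters.*
***Compute*** *factors that yield, for each cell, a forecast $\hat\theta_S$ close to $\theta_S^*$.*

**Overview.** After describing the algorithm, we argue in three steps:

1) **Two views:** the Bayes forecast lies between a plain and an informed estimate on a tree.
2) **Conservation:** both estimates satisfy the same balance equation.
3) **Optimality:** extra information lowers one side of this equation and raises the other, so the estimates agree.

### A. Message Passing

Consider an entity of mode $v$, and drop the subscript $v$. Its *roles* are the pairs $(e,j)$ with $v_j=v$. In the limit, its event rate as a function of its type is

$$\kappa_u=\gamma^{-1}\sum_{(e,j)}\mathbf 1[u\le T_e]\,W_e[\,\cdot\,,\pi_{-j}].$$

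A *mark* is a time together with a positive function of the type. For a finite set of marks $\omega=\{(u_a,\ell_a)\}$, give a trajectory the weight

$$w(x)=\exp\Big(-\int_0^T\kappa_u(x(u))\,du\Big)\prod_a\ell_a(x(u_a)).$$

Let $\Pi(\alpha,\omega)$ be the law of the chain started from $\alpha$, reweighted by $w$ and normalized. Write $\beta(y)=\mathbb E[w\mid x(0)=y]$, so that the normalizer is $Z=\alpha\beta$.

The marginals $\mu_u$ of this law come from the forward–backward recursion. Start from $\alpha_0=\alpha$ and $\beta_T=\mathbf 1$. Between marks,

$$\dot\alpha_u=\alpha_u(G-\kappa_u),\qquad \dot\beta_u=-(G-\kappa_u)\beta_u.$$

At a mark $(u,\ell)$, set $\alpha_{u+}=\alpha_{u-}\ell$ and $\beta_{u-}=\ell\beta_{u+}$. Then $\beta_0=\beta$. The path $\mu_u$ is continuous and piecewise smooth, with

$$\mu_u(f)=\alpha_uf\beta_u/Z,\qquad \dot\mu_u(f)=\alpha_u(Gf-fG)\beta_u/Z.\tag{3}$$

```
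input : events, snapshot, number of rounds d
output: a law for the trajectory of each entity
1  α[i] ← law of x_i(0) given ξ_i, for every entity i
2  p[i→a] ← stationary law of i, for every event a containing i
3  repeat d times, each line for all i and all a containing i
4      ℓ[a→i] ← kernel of a, averaged over p[i'→a] for all i' ≠ i
5      ω[i] ← {(time of a, ℓ[a→i]) : a contains i}
6      p[i→a] ← marginal of Π(α[i], ω[i] without a) at the time of a
7  return Π(α[i], ω[i]) for every i
```
**Algorithm 1:** DriftCast

Let $\hat\Pi$ be the product of the returned laws over the entities of $c$. The forecast $\hat\theta_S$ is the mean of $W_X(x_c(T+S))$ under $\hat\Pi$.

### B. Two Views of a Tree

The neighborhood of an entity converges to the following random tree. The root has a stationary trajectory and a snapshot. For each role $(e,j)$, candidate events arrive on $[0,T_e]$ at rate $\max W_e/\gamma$. Each candidate brings $k-1$ *partners*, which are the roots of independent trees of their own modes. It is kept with probability $W_e/\max W_e$, evaluated at the participants' types at that time. An entity's *own* events are the kept events that it generates in this way.

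Let $m$ be the measure on triples (role, time, partner trees) given by $\gamma^{-1}$ times counting measure, Lebesgue measure on $[0,T_e]$, and the law of independent trees. Given the root's trajectory, its own events form a Poisson process of intensity $W_e(x(u),x_{-j}(u))\,dm$.

We define two views of depth $d$:

- The **plain view** shows the snapshots and own events of all entities at depth less than $d$.
- The **informed view** shows the exact initial types and own events of those entities, and the whole trajectories of the entities at depth $d$.

For either view, let $\Pi^d$ be the posterior of the root's trajectory, with marginals $\mu^d_u$. We underline plain quantities and overline informed ones. Thus $\underline\mu^0_u=\pi$ and $\overline\mu^0_u=\delta_{x(u)}$.

For $d\ge1$, the *record* is the view without the root's own snapshot or initial type. Let $P^d_y$ be its law given $x(0)=y$.

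**Lemma 1.** *Fix either view and $d\ge1$. Give each event of the root the mark $(u,\ell)$ with $\ell=W_e[\,\cdot\,,\mu^{d-1}_{-j,u}]$. Let $\alpha$ be the law of $x(0)$ given $\xi$ in the plain case, and $\delta_{x(0)}$ in the informed case. Then $\Pi^d=\Pi(\alpha,\omega)$.*

*Moreover, $P^d_y$ has density $\beta(y)$ with respect to the measure $M$ of Section II-C, built from $m$ with each partner tree replaced by its view of depth $d-1$.*

*Proof.* The record lists the root's events with the partners' views. Averaging the intensity over what these views hide turns $W_e(x(u),x_{-j}(u))$ into $\ell(x(u))$. Since $\mathbb E\mu_u^{d-1}=\pi$, the total intensity at time $u$ is $\kappa_u(x(u))$. Given the root's trajectory, the record therefore has density $w(x)$, and it is independent of the root's snapshot. Both claims follow by averaging and Bayes' rule. □

Plain views grow with $d$. An informed view can be *extended* by adding all snapshots and everything below depth $d$. The added data can be simulated from the view alone, so the root's posterior is unchanged. Extended views shrink as $d$ grows, and they contain every plain view. Hence $\underline\mu^d_u$ is a martingale in $d$, $\overline\mu_u^d$ is a reverse martingale, and $\underline\mu^d_u$ is the conditional mean of $\overline\mu^d_u$ given the plain view. Orthogonality of increments gives, for either view,

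$$\sum_{d\ge1}\mathbb E\|\mu^d_u-\mu_u^{d-1}\|_2^2\le1.\tag{4}$$

Records are extended and ordered in the same way, leaving out the root's snapshot and initial type.

**Lemma 2.** *Let $\Pi^*$ be the joint posterior of the trajectories in $c$, given all recorded events and initial types. For every seminorm bounded by a multiple of total variation,*

$$\limsup_{n\to\infty}\mathbb E\|\Pi^*-\hat\Pi\|^2\le\mathbb E\Big\|\bigotimes_j\overline\Pi_j^d-\bigotimes_j\underline\Pi_j^d\Big\|^2,$$

*where the positions $j$ carry independent trees.*

The proof is the standard reduction, and is given in the Appendix.

### C. A Conservation Law

For either view, and with independent trees in the positions of $e$, define

$$r^d_e(u)=\mathbb E\,D\big(W_e(x_1(u),\dots,x_k(u)),\ W_e[\mu^d_{1,u},\dots,\mu^d_{k,u}]\big),$$

$$R^d=\sum_er_e^d(T_e),\qquad B^d=\sum_v\gamma_v\sum_{x\ne y}\pi_v(x)G_v(x,y)\,\mathrm{KL}(P^d_y\,\|\,P^d_x).$$

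Here $R^d$ is the loss at the end of the recording windows. The quantity $B^d$ measures how well the record would detect a change of type just after time 0. More information lowers $R^d$, by (1). It raises $B^d$, by the data-processing inequality.

**Lemma 3 (Conservation).** *For either view there are $\varepsilon_d\ge0$ with $\sum_{d\ge1}\varepsilon_d\le CT$ and*

$$|R^d-B^d|\le\varepsilon_d+C\eta.$$

*Proof.* **Step 1: a pathwise identity.** Fix a mode, use the marks of Lemma 1, and put $h(u)=\alpha_uG\beta_u$. Then $h(T)=0$, because $G\mathbf 1=0$. Between marks, (3) gives

$$\dot h=\alpha_u(G\kappa_u-\kappa_uG)\beta_u=Z\dot\mu_u(\kappa_u).$$

Let the superscript $\setminus a$ mean that mark $a$ is removed. At that mark, $h$ jumps by

$$\alpha_{u_a-}(\ell_aG-G\ell_a)\beta_{u_a+}=-Z^{\setminus a}\dot\mu^{\setminus a}_{u_a}(\ell_a).$$

Adding up the changes of $h$ yields

$$\alpha G\beta=\sum_aZ^{\setminus a}\dot\mu^{\setminus a}_{u_a}(\ell_a)-Z\int_0^T\dot\mu_u(\kappa_u)\,du.\tag{5}$$

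**Step 2: averaging.** Multiply (5) by $\log Z$, and integrate against the product of $M$ and the law of $\alpha$. With $N$ marks, every term is at most $C_T^{N+1}$ in absolute value, so all integrals converge. By Lemma 1, $Z$ is the density of the true law with respect to this product.

Let $\nu_u(d\ell)\,du$ be the intensity of marks under $m$, so that $\int\ell\,\nu_u(d\ell)=\kappa_u$. We have $Z=Z^{\setminus a}\mu_{u_a}^{\setminus a}(\ell_a)$. By (2), the sum in (5) therefore contributes

$$\int_0^T\!\!\int\mathbb E\big[\dot\mu_u(\ell)\,\big(\log Z+\log\mu_u(\ell)\big)\big]\,\nu_u(d\ell)\,du.$$

The part containing $\log Z$ is linear in $\ell$, and it cancels the contribution of the last term of (5).

Put $J_v=\mathbb E_\alpha\int(\alpha G\beta)\log(\alpha\beta)\,dM$. Multiplying by $\gamma_v$ and summing over modes, we obtain

$$\sum_v\gamma_vJ_v=\sum_{e,j}\int_0^{T_e}\mathbb E\Big[W_e[\dot\mu^d_{j,u},\mu^{d-1}_{-j,u}]\,\log W_e[\mu^d_{j,u},\mu^{d-1}_{-j,u}]\Big]du,\tag{6}$$

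with independent trees in the different positions.

**Step 3: the left side is $-B^d+O(\eta)$.** Suppose first that $\alpha=\delta_{x(0)}$. Using $\pi G=0$,

$$J_v=\sum_{x,y}\pi(x)G(x,y)\int\beta(y)\log\beta(x)\,dM=-\sum_{x\ne y}\pi(x)G(x,y)\int\beta(y)\log\frac{\beta(y)}{\beta(x)}\,dM.$$

The last integral is $\mathrm{KL}(P_y^d\|P_x^d)$, by Lemma 1.

For a noisy snapshot we still have $\mathbb E\alpha=\pi$. So $J_v$ differs from this value by

$$\mathbb E_\alpha\int\sum_x\alpha(x)\,(G\beta)(x)\log\frac{\alpha\beta}{\beta(x)}\,dM.$$

Let $\rho=\max\beta/\min\beta$. The logarithm is at most $\rho\,(1-\alpha(x))$ in absolute value, and $|G\beta|\le C\,\pi\beta$. Also,

$$\mathbb E\sum_x\alpha(x)(1-\alpha(x))\le2\,\mathbb E[1-\alpha(\xi)]\le2\eta.$$

Since $\pi\beta$ is the density of the record, the difference is at most $C\eta\,\mathbb E\rho$.

To bound $\rho$, let $N_1$ count the root's events in $[0,1]$, and split the weight $w$ at time 1. The first factor lies between $C^{-N_1-1}$ and $C^{N_1+1}$. All entries of $e^G$ are positive, so the Markov property at time 1 gives $\rho\le C^{N_1+1}$. As $N_1$ is dominated by a Poisson variable of bounded mean, $\mathbb E\rho\le C$, uniformly in $T$.

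**Step 4: the right side is nearly a total derivative.** Conditional Jensen gives

$$\mathbb E\|\mu^d_{u+s}-\mu^d_u\|_1\le2\Pr(x(u+s)\ne x(u))\le Cs.$$

By Fatou's lemma, $\mathbb E\|\dot\mu_u^d\|_1\le C$ for almost every $u$. Stationarity gives $\mathbb E\dot\mu^d_u=0$.

Condition on tree $j$. On the product of simplices, the function

$$p\mapsto W_e[\dot\mu^d_{j,u},p]\,\log W_e[\mu^d_{j,u},p]$$

has second derivatives bounded by $C\|\dot\mu^d_{j,u}\|_1$. The pair $(\mu^{d-1}_{-j,u},\mu^d_{-j,u})$ is independent of tree $j$, and one member is the conditional mean of the other. In a Taylor expansion around that member, the linear term therefore has mean zero. Consequently, replacing $d-1$ by $d$ throughout (6) changes its right side by at most

$$\varepsilon_d:=C\sum_v\int_0^T\mathbb E\|\mu_u^d-\mu_u^{d-1}\|_2^2\,du.$$

By (4), $\sum_d\varepsilon_d\le CT$.

After the replacement, the integrands summed over $j$ equal

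$$\frac d{du}\,\mathbb E\,\varphi\big(W_e[\mu^d_{1,u},\dots,\mu_{k,u}^d]\big).$$

Indeed $\varphi'=1+\log$, and the constant contributes nothing because $\mathbb E\dot\mu^d_u=0$. By (1) and stationarity, this derivative is $-\dot r_e^d(u)$. The right side of (6) thus becomes $-R^d+\sum_er_e^d(0)$.

Finally, $0\le r_e^d(0)\le C\eta$. In the informed view it is zero, and in the plain view the estimate $W_e(\xi_1,\dots,\xi_k)$ is exact with probability at least $1-k\eta$. Combining this with Step 3 proves the lemma. □

### D. Optimality

**Theorem 1.** *In every model of Section II-A, and for every $d\ge1$,*

$$\limsup_{n\to\infty}\mathbb E(\hat\theta_0-\theta_0^*)^2\le C\,(T/d+\eta).$$

*Under resampling drift, the same bound holds for $\hat\theta_S-\theta^*_S$ at every $S\ge0$.*

*Proof.* Consider

$$g_d=(\underline R^d-\overline R^d)+(\overline B^d-\underline B^d).$$

By the ordering of the views, both brackets are non-negative and non-increasing in $d$. Lemma 3 gives $g_d\le\underline\varepsilon_d+\overline\varepsilon_d+C\eta$. Averaging over the first $d$ depths,

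$$g_d\le C\,(T/d+\eta).\tag{7}$$

Every tensor contributes a non-negative amount to the first bracket. By (1), the contribution of $X$ is $\mathbb ED(W_X[\overline\mu^d_T],W_X[\underline\mu^d_T])$. Hence $\Delta=W_X[\overline\mu^d_T]-W_X[\underline\mu^d_T]$ satisfies $\mathbb E\Delta^2\le Cg_d$. Now apply Lemma 2 with the seminorm $\|\sigma\|=|\int W_X(x_c(T))\,d\sigma|$.

Under resampling drift, $\mu_{T+S}$ is a fixed convex combination of $\mu_T$ and $\pi=\mathbb E\mu_T$. By multilinearity, the difference at horizon $S$ is a convex combination of conditional means of $\Delta$, given subsets of the trees. Its second moment is at most $\mathbb E\Delta^2$, and Lemma 2 applies again. □

Errors in the snapshot therefore do not accumulate: their cost is $O(\eta)$ however old the snapshot is. So far we have used only the first bracket of (7). The second controls the whole posterior.

**Theorem 2.** *In every model of Section II-A with $\eta=0$,*

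$$\limsup_{n\to\infty}\mathbb E\|\hat\Pi-\Pi^*\|_{\mathrm{TV}}^2\le C_T/d.$$

*In particular, $\limsup_n\mathbb E(\hat\theta_S-\theta^*_S)^2\le C_T/d$ for every $S\ge0$.*

*Proof.* For positive vectors put $\delta(f,g)=\max\log(f/g)-\min\log(f/g)$. Fix a mode, and types $x\ne y$ with $G(x,y)>0$. For each record, $\Lambda=\beta(y)/\beta(x)$ is the likelihood ratio of $y$ against $x$. Given $x(0)=x$, the ratio $\underline\Lambda$ is the conditional mean of $\overline\Lambda$ given the plain record. So (1) and (7) give

$$\mathbb E_xD(\overline\Lambda,\underline\Lambda)=\mathrm{KL}(\overline P^d_y\|\overline P^d_x)-\mathrm{KL}(\underline P^d_y\|\underline P^d_x)\le CT/d.$$

Restrict this expectation to trees whose root has exactly one event. On this set, all entries of both vectors $\beta$ lie in $[1/C_T,C_T]$. The event, with its partner trees, has density at least $1/C_T$ with respect to $m$. Therefore $\int\log^2(\overline\Lambda/\underline\Lambda)\,dm\le C_T/d$. By irreducibility, any two types are joined by a path of such pairs, so

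$$\int\delta(\overline\beta,\underline\beta)^2\,dm\le C_T/d.$$

With a single mark $(u,\ell)$ we have $\beta=A_u\,\mathrm{diag}(b_u)\,\ell$. Here $A_u$ is the propagator of $G-\kappa$ over $[0,u]$, and $b_u>0$ is the backward vector without marks. Neither depends on the view. Since $A_u$ is a product of matrix exponentials, the map $\ell\mapsto\beta$ has an inverse of norm at most $C_T$.

Let $s\in[1/C_T,C_T]$ be the ratio of the first entries of $\overline\beta$ and $\underline\beta$. Then

$$\|\overline\ell-s\underline\ell\|\le C_T\|\overline\beta-s\underline\beta\|\le C_T\,\delta(\overline\beta,\underline\beta).$$

Marks are bounded above and away from zero, so

$$\int\delta(\overline\ell,\underline\ell)^2\,dm\le C_T/d.\tag{8}$$

Now allow any number of events. The two posteriors start from the same $\alpha$. The logarithm of their density ratio oscillates by at most $\sum_a\delta(\overline\ell_a,\underline\ell_a)$, so this sum bounds their total variation distance. The root's events are a subset of a Poisson process of intensity $Cm$. The second moment of the sum is thus at most

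$$C\int\delta^2dm+C^2\Big(\int\delta\,dm\Big)^2,$$

which is at most $C_T/d$ by (8) and Cauchy–Schwarz. Total variation is subadditive over products, and Lemma 2 finishes the proof. □

### E. Complexity Analysis

**Observation 1.** *With $E$ recorded events, DriftCast uses $O(d(E+n))$ operations on vectors and matrices of fixed size, counting a matrix exponential as one operation.*

*Proof.* One forward and one backward pass over an entity's events give all its messages, since $p[i\to a](x)\propto\alpha_{u_a-}(x)\,\beta_{u_a+}(x)$. We take the events to be supplied in time order. □

Thus $O(T/\epsilon)$ linear-time rounds give error $\epsilon+O(\eta)$ in Theorem 1.

## V. CONSEQUENCES

We report no experiments. We use the theorems to address three further questions:

Q1. **Ranking**: Is the list of likely relations also near-optimal?
Q2. **Limits of forecasting**: What is the best loss with no snapshot?
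Q3. **Necessity**: Can a local algorithm do without a good snapshot?

### Q1 - Ranking

**Corollary 1.** *Let $\eta=0$, and list the $K$ cells of $X$ with the largest scores $\int_0^S\hat\theta_s\,ds$. The expected number of events in these cells during $(T,T+S]$ is within $nS(C_T/\sqrt d+o(1))$ of that of any $K$ cells chosen from the data. The same holds if both lists are restricted to cells with no past event.*

*Proof.* Given the data, a cell's expected count is $n/|\mathcal C_X|$ times $\int_0^S\theta^*_s\,ds$. The shortfall is at most $n/|\mathcal C_X|$ times the sum of the absolute score errors over all cells. Apply Theorem 2. □

The window contains $\Theta(nS)$ events in total. The bound is therefore informative when $K$ is a constant fraction of the cells, but not for very short lists.

### Q2 - Limits of Forecasting

Assume that $T_e=T$ for all $e$. Let $R^\bullet_n(T)$ be the least expected log-loss for $W_e(x_c(T))$, summed over tensors, given the events and the exact initial types. Let $R^\circ_n(T)$ be the same quantity given the events alone. Put $H=\sum_v\gamma_v\,\mathrm{Entropy}(\pi_v)$.

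**Theorem 3.** *Let $R(T)=\lim_d\underline R^d$, computed with $\eta=0$. Then $R_n^\bullet(T)\to R(T)$, the function $R$ is non-decreasing, and*

$$R(T)\le R(\infty)\le\liminf_nR_n^\circ(T)\le\limsup_nR_n^\circ(T)\le R(T)+H/T.$$

*Proof.* By the local convergence in the Appendix, DriftCast's summed loss tends to $\underline R^d$. By (1) and Theorem 1, applied to each tensor, it exceeds $R^\bullet_n(T)$ by an amount between $0$ and $CT/d+o(1)$. This proves the convergence.

The rest follows Birch's bounds for hidden Markov chains [18]. By stationarity, $R^\circ_n$ is non-increasing. Revealing all types at time $s$ turns the problem with an exact snapshot and horizon $T+s$ into the one with horizon $T$. Hence $R^\bullet_n$ is non-decreasing.

In either filtration, a cell's intensity is the posterior mean of its rate. The likelihood formula of Section II-C and (1) give

$$n\int_0^T(R^\circ_n-R^\bullet_n)\,du=I(\text{initial types};\text{events})\le n\,(H+o(1)).$$

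The integrand is non-increasing, so its value at $T$ is at most $(H+o(1))/T$. Finally, $R_n^\bullet(T')\le R_n^\circ(T')\le R_n^\circ(T)$ for $T'\ge T$. Let $n\to\infty$ and then $T'\to\infty$. □

So $R(\infty)$ is the best long-run loss with no labels and unlimited computation. The finite-depth quantity $\underline R^d$ determines it to within $H/T+CT/d$.

### Q3 - Necessity

Take three modes with $n$ entities each, types $\pm1$ that flip at rate 1, and $T=1$. Use one tensor, with kernel $W(x,y,z)=\lambda(1+xyz/2)$ and $\lambda\ge2$. Call a forecaster *local* if it depends only on an unlabeled neighborhood of the cell, of fixed radius, with its event times and snapshots.

**Theorem 4.** *In this model, $\limsup_nR^\circ_n(1)\le3\log(12\lambda)$. Suppose, on the other hand, that the snapshot flips each type with probability $(1-t)/2$, where $t\ge0$ is small enough in terms of $\lambda$. Then every local forecaster has loss at least $\lambda/8-o(1)$.*

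*Proof.* Here $\kappa=\lambda$ is constant, and each mark varies by a factor of at most 3. Split the weight $w$ at time $1/\lambda$. All transition probabilities over that interval are at least $1/(2\lambda)$, and the number $N$ of the root's events in it has mean 1. So $\max\beta/\min\beta\le2\lambda3^N$, and $B^d\le3\log(6\lambda)$. Lemma 3 gives $R(1)\le3\log(6\lambda)$, and Theorem 3 adds $H=3\log2$.

For the second claim, let $z^d_u$ be the mean of $x(u)$ in the plain view, and put $s_d=\sup_{u\le1}\mathbb E(z^d_u)^2$. A mark whose partners have means $z'$ and $z''$ satisfies $\delta(\ell,\mathbf 1)\le2|z'z''|$. As at the end of the proof of Theorem 2,

$$|z_u^d|\le t+4\sum_a|z_a'z_a''|,\qquad\text{and hence}\qquad s_d\le2t^2+Cs_{d-1}^2.$$

Since $s_0=0$, a small enough $t$ gives $s_d\le4t^2$ for every $d$. As $t\to0$, the plain loss therefore tends, uniformly in $d$, to

$$\tfrac\lambda2\big(\varphi(3/2)+\varphi(1/2)\big)>0.13\,\lambda.$$

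Clipping a local forecast to the range of $W$ does not increase its loss. By local convergence, it then cannot asymptotically beat the plain view of sufficiently large depth. □

An exact snapshot followed by a long unrecorded gap is equivalent to such a noisy snapshot. So the requirement that recording start at the snapshot cannot be dropped from Theorems 1 and 2.

## VI. CONCLUSIONS

For sparse coupled block tensors with known parameters and stationary Markov drift, one accurate snapshot at the start of recording lets a linear-time method approach the Bayes forecast as the network grows.

1) **Optimality**: the mean square gap for current rates is $O(T/d+\eta)$ at every signal strength.
2) **Full posterior**: with an exact snapshot, the guarantee covers whole trajectories and all horizons.
3) **Conservation law**: one identity handles all kernels, orders and couplings.
4) **Role of the snapshot**: its statistical value fades with age, although local algorithms can fail badly without it.

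Unknown parameters, growing populations and shared seasonal factors remain outside these results.

## Appendix: From the Network to the Tree

*Proof of Lemma 2.* **Local convergence.** Generate candidate events in each cell at rate $n\max W_e/|\mathcal C_e|$, independently of the trajectories. Keep each with probability $W_e/\max W_e$, evaluated at the current types.

Explore the candidates outwards from the entities of $c$ for $d$ generations. The number of entities reached is bounded in probability. In each role, an explored entity has candidates at rate $\max W_e/\gamma_v+o(1)$, with uniformly chosen partners. With probability tending to one, no entity is reached twice. The unlabeled candidate neighborhood, with its times, therefore converges in total variation to independent Poisson trees.

Attaching independent trajectories and snapshots, and then thinning, preserves this convergence and gives the trees of Section IV-B. When the neighborhood is such a forest, Lemma 1 and induction on the rounds show that $\hat\Pi=\bigotimes_j\underline\Pi^d_j$.

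**A better-informed posterior.** Let $I$ be the set of entities at distance less than $d$ from $c$ in the hypergraph of recorded events. This set is determined by the data. Let $\tilde\Pi$ be the posterior of the trajectories in $c$, given the events, the snapshot, all initial types and all trajectories outside $I$.

Relative to independent chains started at their initial types, the posterior on $I$ has density proportional to

$$\prod_{\text{events meeting }I}W_e(\text{types at the event})\ \cdot\ \exp\Big(-\sum_{e}\ \sum_{c'\in\mathcal C_e\text{ meeting }I}\frac n{|\mathcal C_e|}\int_0^{T_e}W_e(x_{c'}(u))\,du\Big).$$

Cells that meet $I$ more than once contribute $O(|I|^2T/n)$ to the exponent. The empirical type frequencies of each mode converge to $\pi_v$ in $L^1[0,T]$, in probability, and $|I|$ is bounded in probability. The exponent therefore equals

$$-\sum_{i\in I}\int_0^T\kappa_u(x_i(u))\,du+o_P(1),$$

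uniformly over the trajectories in $I$. Without the error term, this is the posterior given the informed views of the forest. Hence $\|\tilde\Pi-\bigotimes_j\overline\Pi_j^d\|_{\mathrm{TV}}\to0$ in probability.

**Conclusion.** Condition on the events, the snapshot and the initial types. Then $\hat\Pi$ is fixed, and $\tilde\Pi$ has mean $\Pi^*$. Convexity gives

$$\mathbb E\|\Pi^*-\hat\Pi\|^2\le\mathbb E\|\tilde\Pi-\hat\Pi\|^2.$$

The integrand on the right is bounded, so the two convergences above give the lemma. □
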